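# Time Optimal Synthesis for the Discrete Chain of m Integrators: A Semialgebraic Formula with m − 1 Roundings, and No Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the chain of $m\ge2$ discrete integrators with bounded input, no state constraints, and the origin as target. We first rewrite it as a moment problem. We then derive, for every $m$, an exact time optimal synthesis function given by a fixed finite formula made of arithmetic operations, comparisons, real roots of polynomials and roundings to an integer. In exact real arithmetic the number of these operations is bounded in terms of $m$ alone, whatever the state and the sampling time. Next we prove that the least possible number of roundings in such a formula is exactly $m-1$. The lower bound holds for every time optimal feedback. It implies that the function proposed by Xiao (2018), which rounds once, is not time optimal for any $m\ge3$. Finally, we show that the new function globally stabilizes a constant set point for every filter factor $n_0\ge1$.

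## 1. Introduction

Han and Yuan introduced the function $fhan$ for the time optimal control of the discrete double integrator, and it became a basic component of active disturbance rejection control (Han & Yuan, 1999; Han, 2008; see also Gao, 2004). Sun and Sun observed that $fhan$ only approximates the time optimal law. Their exact law $fsun$ uses one square root and one rounding (Sun & Sun, 2010). Xiao asked for the corresponding formula for the system

$$x_i(k+1)=x_i(k)+hx_{i+1}(k)\quad(i<m),\qquad x_m(k+1)=x_m(k)+hu(k),\qquad |u(k)|\le r,\tag{1}$$

and proposed a function $fxiao$, again with one rounding (Xiao, 2018). The attraction of such a formula is that its cost stays fixed when the state is far away or the step $h$ is small.

The geometry of the problem is classical. An optimal input is the saturated distance to a polyhedral hypersurface (Desoer & Wing, 1961), and the isochronous regions can be computed one after another (Keerthi & Gilbert, 1987). However, the hypersurface has infinitely many pieces, and the right piece has to be found. A minimum time law for three integrators was given in (Zanasi & Morselli, 2003). The continuous-time problem was solved for every order through the Markov moment problem (Korobov & Sklyar, 1987). We know of no exact formula of fixed length for (1) in general order.

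Two questions therefore arise.

1) Does a fixed finite formula exist for every $m$?

2) How many times must such a formula round?

This paper answers both, with formulas understood as in Definition 2.2. Theorem 4.10 gives a formula which solves at most $m$ continuous-time problems of bounded size and rounds at most $(m-1)^2$ numbers. Theorem 5.4 reduces the number of roundings to $m-1$. Theorem 5.6 shows that no time optimal feedback can use fewer.

Two earlier ideas are close to our construction. For probability measures on the nonnegative integers, Infusino, Kuna, Lebowitz and Speer (2017) solved the truncated moment problem by a recursion that rounds the atoms of a continuous solution. That problem has no upper bound on the density and no free final time. The count of rounds in Theorem 4.10 follows Clarkson (1995): every unsuccessful round discovers a new element of a fixed optimal basis.

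The paper first introduces the basic concepts and recalls the second-order function. It then derives the m-order function, determines the least number of roundings, treats the filter factor, and ends with two examples. Throughout, $m\ge2$ is fixed, and functions of time that agree almost everywhere are identified.

## 2. Basic concepts and some polynomial estimates

Put $z_i=x_i/(rh^{m-i+1})$ and replace $u$ by $u/r$. Then one step of (1) becomes

$$z_i^+=z_i+z_{i+1}\quad(i<m),\qquad z_m^+=z_m+u,\qquad |u|\le1.\tag{2}$$

We write $\operatorname{sat}(a)=\max(-1,\min(1,a))$.

**Definition 2.1.** The isochronous region $G(N)$ is the set of states that can be steered to the origin in $N$ steps. A map $\kappa:\mathbb R^m\to[-1,1]$ is a *time optimal synthesis function* if $u=\kappa(z)$ sends $G(N)$ into $G(N-1)$ for every $N\ge1$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is. It need not be continuous.

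**Definition 2.2.** A function $\kappa$ is a *formula with $k$ roundings* if there are semialgebraic functions $\varphi_1,\dots,\varphi_k,\Phi$ such that, for all $z$,

$$n_i=\lfloor\varphi_i(z,n_1,\dots,n_{i-1})\rfloor\quad(1\le i\le k),\qquad \kappa(z)=\Phi(z,n_1,\dots,n_k).\tag{3}$$

Equivalently, $\kappa$ is computed by a finite program without loops, using real constants, arithmetic, comparisons, real roots of polynomials in one variable, and at most $k$ floors or ceilings on each branch.

We use the following standard facts (Bochnak, Coste, & Roy, 1998; van den Dries, 1998).

- **(S1)** Sets defined from semialgebraic sets by quantifiers over real variables are semialgebraic. An element can be chosen semialgebraically from each nonempty member of a semialgebraic family.
- **(S2)** A semialgebraic subset of $\mathbb R^d$ has dimension less than $d$ if and only if a nonzero polynomial vanishes on it. This holds for the boundary of a semialgebraic set, and for the set where a semialgebraic function on $\mathbb R^d$ is not differentiable.
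- **(S3)** Semialgebraic maps do not increase dimension. A semialgebraic set with a finite-to-one semialgebraic map into $\mathbb R^k$ has dimension at most $k$.

**Definition 2.3.** Let $P$ be the space of real polynomials of degree at most $m-1$, and let $P_0=\{p\in P:p(0)=0\}$. For $p\in P$, let $\tilde p$ be the unique polynomial with

$$\int_t^{t+1}\tilde p(s)\,ds=p(t).\tag{4}$$

It has the same degree and leading coefficient as $p$. The *cell* of a real number $a$ is $[a]=(a,a+1)$, and $[A]$ is the union of the cells of the elements of $A$. A finite set $A$ is *spaced* if its cells are disjoint. We put

$$p_A(t)=\prod_{a\in A}(t-a),\qquad W_A(t)=\prod_{a\in A}(1+|t-a|).$$

We write $\delta_a(p)=p(a)$. By Lagrange interpolation, any $m$ or fewer distinct functionals $\delta_a$ are linearly independent on $P$.

**Lemma 2.4.** There is $\gamma=\gamma(m)>0$ with the following property. If $A$ is spaced and $|A|\le m-1$, then $\tilde p_A$ has one simple root in each cell of $A$ and no other roots. Moreover,

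$$|\tilde p_A|\le W_A\ \text{ everywhere},\qquad |\tilde p_A|\ge\gamma W_A\ \text{ outside }[A].\tag{5}$$

**Proof.** For $a\in A$, the integral of $\tilde p_A$ over $[a]$ is zero, so there is a root $\tau_a\in[a]$. Comparing degrees gives $\tilde p_A=\prod(t-\tau_a)$. The upper bound follows.

Choose $c=c(m)$ such that $\max_{[0,1]}|f|\le c\int_0^1|f|$ for all $f\in P$. Each of the two parts into which $\tau_a$ divides $[a]$ carries half of $\int_{[a]}|\tilde p_A|$. Hence each has length at least $1/(2c)$. For $t\notin[a]$ this gives

$$1+|t-a|\le2+|t-\tau_a|\le(1+4c)|t-\tau_a|.$$

Take $\gamma=(1+4c)^{1-m}$. □

**Lemma 2.5.** Let $|A|\le m-1$, let $V$ be an interval of length $|V|\ge4m$, and let $s$ be at distance at most $1$ from $V$. With $\beta=\frac12(1+4m)^{1-m}$,

$$\int_{V\setminus[A]}W_A\ge\beta|V|\,W_A(s).\tag{6}$$

**Proof.** The points $t\in V$ at distance more than $|V|/(4m)$ from $A$ lie outside $[A]$ and have total measure at least $|V|/2$. For such $t$ and every $a\in A$, we have $|s-t|\le|V|+1\le4m(1+|t-a|)$. Thus $1+|s-a|\le(1+4m)(1+|t-a|)$. Multiply over $a$ and integrate. □

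## 3. Second-order synthesis function

We recall the law of (Sun & Sun, 2010), since it shows the idea to be generalized. Let $y=z_1+z_2$, and let $T\ge1$ solve

$$T(T-1)/2=|y|.\tag{7}$$

With $k=\max(2,\lceil T\rceil)$, the law is

$$u=\operatorname{sat}\left(\Big(1-\frac k2\Big)\operatorname{sign}y-\frac{z_1+kz_2}{k-1}\right).\tag{8}$$

Section 4.3 shows that $T$ is the minimum time of a continuous problem in which the input is held constant, and left unbounded, during the first step only. Rounding $T$ identifies the last step of the discrete control. The rest of (8) is linear algebra.

In order $m$ there are $m-2$ switching steps to identify as well. A single continuous problem need not locate all these steps, even within a bounded error (Example 7.2). We will show that, unless it already gives the answer, it locates at least one of them exactly.

## 4. m-order synthesis function

### 4.1. Solution of equations

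**Definition 4.1.** Let $\nabla p(t)=p(t)-p(t-1)$. We identify the state $z$ with the linear functional

$$\ell_z(p)=\sum_{k=0}^{m-1}(-1)^{k+1}z_{m-k}\,(\nabla^kp)(-1),\qquad p\in P.\tag{9}$$

The map $z\mapsto\ell_z$ is a linear isomorphism onto the dual of $P$. We usually write $\ell$ for $\ell_z$. A bounded measurable function $w$ on $(0,\infty)$ with bounded support *represents* $\ell$ if $\int w\tilde p=\ell(p)$ for all $p\in P$.

**Theorem 4.2.** The inputs $u_0,\dots,u_{N-1}$ steer $z$ to the origin if and only if $\ell_z=\sum_{j<N}u_j\delta_j$. Equivalently, the step function equal to $u_j$ on $[j]$, and to zero beyond $N$, represents $\ell_z$.

**Proof.** Substitute $(\nabla^kp)(-1)=(\nabla^kp)(0)-(\nabla^{k+1}p)(0)$ into (9) and use (2). This gives

$$\ell_z(p)=u\,p(0)+\ell_{z^+}\big(p(\cdot+1)\big).$$

Iterate $N$ times. The second statement follows from (4). □

### 4.2. Canonical control

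This subsection gives a moment form of the construction of (Desoer & Wing, 1961); compare the canonical representations in (Krein & Nudelman, 1977). We allow noninteger nodes because Section 5 needs them.

**Definition 4.3.** A *pattern* has spaced real *nodes* $0=a_0<a_1<\dots<a_{m-1}$, a sign $\sigma=\pm1$ and a number $\theta\in[0,1]$. Write

$$A=\{a_0,\dots,a_{m-2}\},\qquad e=a_{m-1},\qquad f=\sigma\tilde p_A.$$

As a function of time, the pattern equals

- an arbitrary real constant on $[0]$;
- a constant in $[-1,1]$ on each other cell of $A$;
- $\operatorname{sign}f$ on $(0,e)\setminus[A]$;
- $\sigma\theta$ on $[e]$, and zero beyond $e+1$.

It is an *integer pattern* if all its nodes are integers.

By Lemma 2.4, a pattern is constant between consecutive cells, and $f$ has sign $\sigma$ on $[e]$. An integer pattern is a step function on the integer cells. Its value on $[j]$ is $\sigma\operatorname{sign}p_A(j)$ when $j<e$ and $j\notin A$.

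**Lemma 4.4.** Let the pattern $w^0$ represent $\ell$.

1) Suppose that $w$ represents $\ell$, is constant on each cell of $A$, and vanishes beyond $e+1$. Suppose also that $|w|\le1$ on $(1,\infty)$ and $|w|\le\theta$ on $[e]$. Then $w=w^0$.

2) With $\|\ell\|=\max_{k<m}|\ell(t^k)|$, we have $e\le\max\big(4m,\|\ell\|/(\beta\gamma)\big)$.

**Proof.** 1) The function $(w^0-w)f$ has total integral zero. It has integral zero over each cell of $A$ and is nonnegative elsewhere. Hence $w=w^0$ outside $[A]$. The remaining values agree because the $\delta_a$, $a\in A$, are independent.

2) The absolute values of the coefficients of $p_A$ sum to $W_A(0)$. If $e\ge4m$, then (5) and (6) give

$$\|\ell\|W_A(0)\ge\sigma\ell(p_A)=\int w^0f\ge\int_{(0,e)\setminus[A]}|f|\ge\gamma\beta e\,W_A(0).\qquad\square$$

**Theorem 4.5.** Every $\ell$ is represented by an integer pattern. As a function of time, this pattern is unique.

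**Proof.** For an integer $e\ge m-1$ and $\theta\in[0,1]$, let $Z(e,\theta)$ be the set of functionals $\sum_{j=1}^eu_j\delta_j$ on $P_0$ with $|u_j|\le1$ and $|u_e|\le\theta$. The sums $\sum_{j=1}^e|p(j)|$ increase to infinity for each $p\ne0$. By compactness they do so uniformly on the unit sphere of $P_0$. Therefore the restriction of $\ell$ to $P_0$ lies in some $Z(e,1)$.

Take the least such $e\ge m-1$, then the least possible $\theta$, and corresponding values $u_1,\dots,u_e$. Choose $u_0\in\mathbb R$ so that $\ell=\sum_{j=0}^eu_j\delta_j$ on all of $P$. If $e=m-1$, this is a pattern with nodes $0,1,\dots,m-1$.

If $e\ge m$, then $\theta>0$. For every positive $\theta$, the set $Z(e,\theta)$ is a sum of segments with full dimension $m-1$. Each facet is parallel to $m-2$ of these segments. So the set is defined by the inequalities

$$\sigma\ell(p_A)\le\sum_{j<e}|p_A(j)|+\theta|p_A(e)|,$$

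where $\sigma=\pm1$, $0\in A\subset\{0,\dots,e\}$ and $|A|=m-1$. Since $\theta$ cannot be lowered, one of them with $e\notin A$ is an equality. Equality forces $u_e=\sigma\theta$ and $u_j=\sigma\operatorname{sign}p_A(j)$ for $j<e$, $j\notin A$. This is an integer pattern.

Given two integer patterns representing $\ell$, apply Lemma 4.4(1), taking as $w^0$ the one whose pair $(e,\theta)$ is lexicographically larger. □

We call this function the *canonical control* $w^*$. Its value on $[0]$ is denoted by $\psi(z)$. When we speak of its nodes, we fix one integer pattern that describes it.

**Theorem 4.6.** The function $\operatorname{sat}\psi$ is a continuous time optimal synthesis function. If $w^*$ has nodes $a_i$ and sign $\sigma$, put $L(t)=\prod_{i=1}^{m-1}(1-t/a_i)$ and choose a polynomial $F$ with $F(t+1)-F(t)=L(t)$. Then

$$\psi(z)=\ell_z(L)-\sigma\sum_{i=0}^{m-2}(-1)^{m-i}\big(F(a_{i+1})-F(a_i+1)\big).\tag{10}$$

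**Proof.** Let $z\in G(N)$, and let $w$ be the step function of an admissible $N$-step control to the origin. Then $w^*$ vanishes beyond $N$. This is clear if $e<N$, and if $e\ge N$ then $w=w^*$ by Lemma 4.4(1).

The number $\operatorname{sat}\psi(z)$ lies between the first values of $w$ and $w^*$. So a convex combination of $w$ and $w^*$ is an admissible $N$-step control to the origin which starts with $\operatorname{sat}\psi(z)$. This proves optimality.

Formula (10) follows by applying $\ell=\sum u_j\delta_j$ to $L$. For fixed nodes and sign, the represented states form a closed polyhedron on which (10) is affine. By Lemma 4.4(2), a bounded set meets only finitely many of these polyhedra. Hence $\psi$ is continuous. □

For $m=2$, (10) gives (8) with $k=e+1$. Near the origin the nodes can be taken to be $0,1,\dots,m-1$, so $\psi$ is linear there. It remains to compute $\psi$ without searching through the infinitely many choices of nodes.

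### 4.3. Continuous problem with held cells

**Definition 4.7.** Let $C$ be a finite set of nonnegative integers with $0\in C$. Its cells are called *held*. For $T\ge1$, put $c_j(T)=\min(1,\max(0,T-j))$. A measurable function $w$ is *$(C,T)$-admissible* if

- it is an arbitrary real constant on $[0]$;
- it is a constant of modulus at most $c_j(T)$ on each other held cell $[j]$;
- outside $[C]$, it satisfies $|w|\le1$ for $t<T$ and $w=0$ for $t>T$.

Problem $\Pi(C)$ is to represent $\ell$ by a $(C,T)$-admissible function with the least $T$.

**Lemma 4.8.** Problem $\Pi(C)$ has a least time $T(C)$ and a unique solution $w_C$. This solution is piecewise constant and has at most $m-1$ jumps at noninteger times.

**Proof.** The functionals on $P_0$ given by $(C,T)$-admissible functions form a compact convex set. Its support function is

$$H(p,T)=\sum_{j\in C}c_j(T)|p(j)|+\int_{(0,T)\setminus[C]}|\tilde p|.\tag{11}$$

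Since the value on $[0]$ is free, $T$ is feasible if and only if $\ell(p)\le H(p,T)$ for all $p\in P_0$. The canonical control shows that some $T$ is feasible. As $H$ is continuous, there is a least one.

At this time, $\ell(p)=H(p,T)$ for some nonzero $p\in P_0$. For $T=1$ both sides vanish identically. For $T>1$, strict inequality on the whole unit sphere would allow $T$ to be lowered.

Equality forces every solution to equal $\operatorname{sign}\tilde p$ on $(0,T)\setminus[C]$. It also fixes the value on each held cell with $p(j)\ne0$. At most $m-1$ held cells remain, and their values are fixed by independence of the $\delta_j$.

Finally, $p(0)=0$ gives a root of $\tilde p$ in $[0]$. So noninteger jumps can occur only at $T$ and at the other roots of $\tilde p$, of which there are at most $m-2$. □

For example, for $C=\{0\}$ the switching times $1\le t_1\le\dots\le t_{m-2}\le T$ satisfy, with a sign $\sigma$,

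$$\sigma\left[\binom Tk+2\sum_{i=1}^{m-2}(-1)^{m-1-i}\binom{t_i}k\right]=(-1)^k\sum_{j=0}^{k-1}\binom{k-1}jz_{m-j},\qquad 2\le k\le m.\tag{12}$$

These are the representation equations for $p=\binom t{k-1}$. For $m=2$ they reduce to (7). Each further held cell contributes a term linear in its value.

**Theorem 4.9.** If $w_C\ne w^*$, then $w_C$ jumps inside the cell of some node of $w^*$. This node is not in $C$.

**Proof.** Suppose that $w_C$ is constant on the cells of all $m$ nodes of $w^*$. Let $e,\theta$ belong to $w^*$. Since $w^*$ is $(C,e+1)$-admissible, $T(C)\le e+1$, and $w_C$ vanishes beyond $e+1$. We check that $|w_C|\le\theta$ on $[e]$.

When $e\in C$, the function $w^*$ is $(C,e+\theta)$-admissible. So $T(C)\le e+\theta$, which gives the bound.

When $e\notin C$ and $T(C)<e+1$, the function $w_C$ vanishes on part of $[e]$, hence on all of it.

When $e\notin C$ and $T(C)=e+1$, the function $w^*$ solves $\Pi(C)$, so $w_C=w^*$ by uniqueness.

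Lemma 4.4(1) now gives $w_C=w^*$. The last assertion holds because $w_C$ is constant on held cells. □

### 4.4. The formula

**Theorem 4.10.** Put $C_0=\{0\}$ and

$$C_{s+1}=C_s\cup\{\lfloor t\rfloor:\ t\text{ is a noninteger jump of }w_{C_s}\},\qquad 0\le s\le m-2.\tag{13}$$

Then $w_{C_{m-1}}=w^*$ for every state. Consequently $\operatorname{sat}\psi$ is a formula with at most $(m-1)^2$ roundings.

**Proof.** If $w_{C_s}=w^*$, there are no noninteger jumps and the sets stop changing. Otherwise, by Theorem 4.9, a new node of $w^*$ enters $C_{s+1}$. There are only $m-1$ nonzero nodes. Once all are held, Theorem 4.9 gives $w_C=w^*$.

Each of the $m-1$ rounds takes at most $m-1$ floors. Describe $C_s$ by a list of fixed length, padded with zeros. The function (11) is a sum of boundedly many polynomial values, taken at $T$, at ends of cells and at real roots of $\tilde p$. So it is semialgebraic in $p$, $T$ and the list.

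By (S1) and the proof of Lemma 4.8, the time $T(C)$, the jumps of $w_C$ and its value on $[0]$ are semialgebraic in $z$ and the list. On real lists for which the construction is undefined, we give these functions the value zero. This yields the form (3). □

## 5. Least number of roundings

The recursion (13) rounds every jump, because Theorem 4.9 does not say which jump is correct. We now select, semialgebraically, a single number that must lie near a new node of $w^*$.

### 5.1. Compatible patterns

Fix $\ell$ and a set $C$ as in Definition 4.7.

**Definition 5.1.** A pattern is *compatible* with $C$ if, for every node $a$ and every $j\in C$, either $a=j$ or $|a-j|\ge1$. Let $\mathcal P(C)$ be the set of compatible patterns that represent $\ell$.

Every member of $\mathcal P(C)$ is constant on each held cell, and $w^*\in\mathcal P(C)$. The parameters of these patterns form a closed set. This set is bounded: Lemma 4.4(2) bounds the nodes, and the equation $\int w=\ell(1)$ then bounds the value on $[0]$.

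We can therefore choose a *reference pattern* $w^0\in\mathcal P(C)$ which maximizes first $e$ and then $\theta$. In this subsection $A,e,\theta,f$ belong to $w^0$, and $W=W_A$. A node of $w^0$ is *free* if it is not in $C$. Put

$$S=\max_{w\in\mathcal P(C)}\ \max_{a\text{ free}}\ \int_{[a]}|w-w^0|\,W,\qquad \Omega=(0,\infty)\setminus[A\cap C].\tag{14}$$

If there is no free node, put $S=0$.

**Lemma 5.2.** With $K=(m-1)(1+1/\gamma)$, every $w\in\mathcal P(C)$ satisfies

$$\int_\Omega|w-w^0|\,W\le KS.\tag{15}$$

If $S=0$, then all members of $\mathcal P(C)$ equal $w^*$ as functions.

**Proof.** Let $d=w^0-w$, and let $U$ be the union of the cells of the free nodes. We have $\int df=0$. Each cell of $A\cap C$ contributes zero, because $d$ is constant there.

We claim that $df\ge0$ on $\Omega\setminus U$. On $(0,e)\setminus[A]$ we have $w^0=\operatorname{sign}f$ and $|w|\le1$. Beyond $e+1$ both functions vanish, since $e$ is maximal. It remains to consider $[e]$ when $e\in C$. By compatibility, the last node of $w$ is then either $e$ or at most $e-1$. In both cases $|w|\le\theta$ on $[e]$, which proves the claim.

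The set $\Omega\setminus U$ is disjoint from $[A]$. Hence (5) gives

$$\gamma\int_{\Omega\setminus U}|d|W\le\int_{\Omega\setminus U}df=-\int_Udf\le\int_U|d|W\le(m-1)S.$$

This proves (15). If $S=0$, then $d$ vanishes outside $[A\cap C]$, and on those cells it vanishes by independence of the $\delta_j$. □

Fix an integer $\Lambda$ and define $R$ by

$$\Lambda-1>\max(4m,\ 2K/\beta,\ 9K/\gamma),\qquad R=\Lambda^{m-1}.\tag{16}$$

Both depend only on $m$.

**Theorem 5.3.** Suppose that $S>0$ and that the maximum in (14) is attained at $(w^1,a)$. Then some node of $w^*$ is within distance $R$ of $a$.

**Proof.** Suppose not. Since $0$ is a node, $a>R$. Let $e^*\le e$ be the last node of $w^*$.

*Case 1: $a>e^*$.* On $V=(a-R+1,a)$ we have $w^*=0$, while $|w^0|=1$ on $V\setminus[A]$. Also $|w^1-w^0|\le2$ on $[a]$. By (15) and Lemma 2.5,

$$KS\ge\int_{V\setminus[A]}W\ge\beta(R-1)\sup_{[a]}W\ge\beta(R-1)S/2.$$

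This contradicts (16).

*Case 2: $a<e^*$.* Then $a\ne e$, so $a\in A$. There are $m-1$ ranges $(\Lambda^i,\Lambda^{i+1}]$ with $0\le i\le m-2$, but only $m-2$ other elements of $A$. So for some $\rho=\Lambda^i$, no element of $A$ has its distance from $a$ in $(\rho,\Lambda\rho]$. Put

$$B=\{b\in A:|b-a|\le\rho\},\qquad g=\tilde p_{A\setminus B},\qquad V=\{t:|t-a|<\Lambda\rho-1\}.$$

The interval $V$ contains $[B]$ and misses $[A\setminus B]$. So $g$ has constant sign on $V$.

Since $\Lambda\rho\le R$, the interval $V$ lies in $(1,e^*)$ and misses the cells of all nodes of $w^*$. Thus $w^*$ is identically $1$ or identically $-1$ on $V$. It follows that each of the functions $d_i=w^i-w^*$, $i=0,1$, has constant sign on $V$.

Now $\int d_ig=0$, and the cells of $(A\setminus B)\cap C$ contribute zero. Using (5), we obtain

$$\gamma\int_V|d_i|W_{A\setminus B}\le\Big|\int_Vd_ig\Big|=\Big|\int_{\Omega\setminus V}d_ig\Big|\le\int_{\Omega\setminus V}|d_i|W_{A\setminus B}.\tag{17}$$

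On $[a]$ we have $W_B\le(3\rho)^{|B|}$. Outside $V$ we have $W_B\ge((\Lambda-1)\rho)^{|B|}$. Since $W=W_BW_{A\setminus B}$ and $|B|\ge1$, (17) gives

$$\int_{[a]}|d_i|W\le\frac3{\gamma(\Lambda-1)}\int_\Omega|d_i|W.$$

By (15), the last integral is at most $KS$ for $i=0$ and at most $2KS$ for $i=1$. Adding the two estimates,

$$S=\int_{[a]}|d_1-d_0|W\le\frac{9K}{\gamma(\Lambda-1)}S<S,$$

a contradiction. □

### 5.2. Sufficiency of m − 1 roundings

**Theorem 5.4.** The time optimal synthesis function $\operatorname{sat}\psi$ is a formula with $m-1$ roundings.

**Proof.** Put $n_0=0$. At stage $s=0,\dots,m-1$, hold the cells of

$$C^{(s)}=\{j\in\mathbb Z:\ j\ge0,\ |j-n_i|\le2R\text{ for some }i\le s\}.$$

Choose a reference pattern and form $S$. For $s\le m-2$, put $n_{s+1}=\lfloor a\rfloor$ if $S>0$, where $a$ is a maximizing free node in (14). Put $n_{s+1}=0$ if $S=0$.

If $S=0$ at some stage, the held set stops changing, and by Lemma 5.2 we have $S=0$ at all later stages.

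Call a node $j$ of $w^*$ *found* at stage $s$ if $|j-n_i|\le R$ for some $i\le s$. Suppose that $S>0$ at stage $s$. Theorem 5.3 gives a node $j$ with $|a-j|\le R$. Since $j$ and $R$ are integers, also $|\lfloor a\rfloor-j|\le R$.

If $j$ were already found, then $\lfloor a\rfloor\in C^{(s)}$. Compatibility would force $a=\lfloor a\rfloor$, although $a$ is free. So $j$ is not yet found, and it is found once $\lfloor a\rfloor$ is added to the list.

The node $0$ is found from the start, and there are $m-1$ other nodes. Hence $S=0$ at stage $m-1$. By Lemma 5.2, the reference pattern of this stage has the value $\psi(z)$ on $[0]$.

Finally, a pattern has a fixed number of real parameters, and $C^{(s)}$ is described by at most $m(4R+1)$ numbers of the form $n_i+j$. The integrals in the representation equations and in (14) have piecewise polynomial integrands with boundedly many pieces. By (S1), the reference pattern and $a$ can be chosen as semialgebraic functions of $z,n_1,\dots,n_s$, extended by zero where undefined. The only roundings are $n_1,\dots,n_{m-1}$. □

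### 5.3. Necessity of m − 1 roundings

Time optimal synthesis functions are not unique, so a lower bound must apply to all of them. We show that they all fail to be differentiable on the same family of faces.

Let $N\ge m$, let $I\subset\{1,\dots,N-2\}$ with $|I|=m-2$, and put $q=p_I$. Let $\mathcal F(I,N)$ be the set of states $\ell=\sum_{j<N}u_j\delta_j$ such that $|u_j|<1$ for $j\in I\cup\{0\}$, and $u_j=\operatorname{sign}q(j)$ for all other $j$. It is a nonempty, relatively open subset of the hyperplane

$$\ell(tq)=b(I,N),\qquad b(I,N)=\sum_{j=1}^{N-1}j\,|q(j)|.\tag{18}$$

**Lemma 5.5.** No time optimal synthesis function $\kappa$ is differentiable at any point of $\mathcal F(I,N)$.

**Proof.** Let $\ell\in\mathcal F(I,N)$. Equation (18) fixes every $N$-step control of $\ell$ outside $I\cup\{0\}$, and independence fixes the remaining values. So $\kappa=u_0$ throughout $\mathcal F(I,N)$.

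For $k\in\{N-1,N\}$, put $g_k(t)=(k-t)q(t)\in P$. For every real $s$,

$$(\ell+s\delta_k)(g_k)=u_0g_k(0)+\sum_{j=1}^k|g_k(j)|.$$

If $\ell+s\delta_k\in G(k+1)$, this state has a $(k+1)$-step control starting with $\kappa(\ell+s\delta_k)$. The left side is then at most $\kappa(\ell+s\delta_k)g_k(0)+\sum_{j=1}^k|g_k(j)|$. Therefore

$$\big(\kappa(\ell+s\delta_k)-\kappa(\ell)\big)\,q(0)\ge0.\tag{19}$$

This applies to $k=N$ with $|s|\le1$. Since $u_{N-1}=1$, it also applies to $k=N-1$ with $-1\le s\le0$.

Suppose that $\kappa$ is differentiable at $\ell$. Its derivative has the form $\mu\mapsto\mu(g)$ for some $g\in P$. From $\kappa=u_0$ on $\mathcal F(I,N)$ we get $g(0)=1$ and $g=0$ on $I$. From (19) with $k=N$ we get $g(N)=0$. Thus $g=g_N/g_N(0)$, and

$$g(N-1)\,q(0)=q(N-1)/N>0.$$

But (19) with $k=N-1$ gives $g(N-1)q(0)\le0$. □

**Theorem 5.6.** If a time optimal synthesis function of (2) is a formula with $k$ roundings, then $k\ge m-1$.

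**Proof.** Let $\kappa$ have the form (3). For $n\in\mathbb R^k$, put

$$D_n=\{z:\ n_i\le\varphi_i(z,n_1,\dots,n_{i-1})<n_i+1\text{ for all }i\}.$$

The sets $D_n$ with $n\in\mathbb Z^k$ partition the state space, and $\kappa=\Phi(\cdot,n)$ on each of them. Let $E_n$ be the union of the boundary of $D_n$ and the set where $\Phi(\cdot,n)$ is not differentiable. These sets form a semialgebraic family. By (S2), each lies in the zero set of a nonzero polynomial.

By Lemma 5.5, each $\mathcal F(I,N)$ is covered by the countably many $E_n$ with $n\in\mathbb Z^k$. A semialgebraic subset of a hyperplane with empty relative interior has measure zero in it. So one of these $E_n$ contains a nonempty, relatively open part of the hyperplane (18).

For $\eta=(i_1,\dots,i_{m-2},b)\in\mathbb R^{m-1}$ with $i_1<\dots<i_{m-2}$, let $H_\eta$ be the hyperplane $\ell\big(t\prod_s(t-i_s)\big)=b$. Different $\eta$ give different hyperplanes. Consider the semialgebraic set

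$$Y=\{(n,\eta):\ E_n\text{ contains a nonempty, relatively open part of }H_\eta\}.$$

A nonzero polynomial vanishes identically on only finitely many hyperplanes. So the projection of $Y$ to $n\in\mathbb R^k$ is finite-to-one. By (S3), the projection $Y'$ of $Y$ to $\eta$ has dimension at most $k$.

On the other hand, $Y'$ contains every point $(I,b(I,N))$. For fixed $I$, the numbers $b(I,N)$ increase strictly with $N$. Hence, if a polynomial vanishes on $Y'$, its coefficients with respect to $b$ vanish at all increasing tuples of positive integers. These tuples contain arbitrarily large product grids, so the polynomial is zero. By (S2), $\dim Y'=m-1$. □

**Corollary 5.7.** For every $m\ge2$, the least number of roundings in a formula for a time optimal synthesis function of (1) is $m-1$. In particular, $fxiao$ is not time optimal for any $m\ge3$.

**Proof.** Combine Theorems 5.4 and 5.6. The function $fxiao$ is semialgebraic in the state and in the single integer $k$ obtained by rounding a root in (Xiao, 2018, equation (149)). So it is a formula with one rounding. □

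Thus Theorem 4.24 of (Xiao, 2018) does not hold for $m\ge3$. For $m=2$, the corollary shows that the rounding in $fsun$ cannot be removed.

## 6. Filter factor

In applications, the step $h$ inside the synthesis function is replaced by $h_0=n_0h$, while the plant keeps the step $h$ (Han, 2008; Xiao, 2018). The number $n_0$ is the filter factor. For general $m$, Xiao analyzed this modification in the linear case. The next result is global.

**Theorem 6.1.** Let $v$ be constant and let $n_0\ge1$ be real. Apply to (1) the feedback

$$u=r\operatorname{sat}\psi\left(\frac{x_1-v}{rh_0^m},\frac{x_2}{rh_0^{m-1}},\dots,\frac{x_m}{rh_0}\right).\tag{20}$$

Then $(v,0,\dots,0)$ is globally asymptotically stable.

**Proof.** Let $z$ be the argument of $\psi$ in (20), and let $\lambda=1/n_0$. Let $M$ be the closed-loop map of (2) under $\operatorname{sat}\psi$. The closed loop (1), (20) is

$$z(s+1)=(1-\lambda)z(s)+\lambda M(z(s)).$$

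The regions $G(k)$ are nested, compact and convex. The map $M$ is continuous and sends $G(k)$ into $G(k-1)$. So each trajectory stays in some $G(N)$.

Let $\Delta_k$ be the distance to $G(k)$, which is a convex function. Suppose that $\Delta_k(z(s))\to0$ for some $1\le k\le N$. Uniform continuity of $M$ on $G(N)$ gives $\Delta_{k-1}(M(z(s)))\to0$. Since

$$\Delta_{k-1}(z(s+1))\le(1-\lambda)\Delta_{k-1}(z(s))+\lambda\Delta_{k-1}(M(z(s))),$$

we get $\Delta_{k-1}(z(s))\to0$. Descending from $k=N$ shows that $z(s)\to0$.

Near the origin, $M$ is linear. It is nilpotent there because $G(m)$ is a neighborhood of the origin. All local closed-loop poles therefore equal $1-\lambda\in[0,1)$, which gives stability. □

## 7. Examples and analysis

**Example 7.1.** Let $m=3$ and $z=(7,-2,0)$. The inputs $0,1,0,-1$ give

$$(7,-2,0)\to(5,-2,0)\to(3,-2,1)\to(1,-1,1)\to(0,0,0).$$

They form an integer pattern with nodes $0,2,3$ and $\theta=1$. By Lemma 4.4(1), this is the only four-step control to the origin. So every time optimal synthesis function returns $0$.

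The equations (12), with $\sigma=-1$, give $t_1\approx2.48$ and $T\approx3.90$. Thus the first round of (13) finds both nonzero nodes.

In the notation of (Xiao, 2018), this state has $y=3$ and $k=4$. The function $fxiao$ returns $2/3$, and so it does not reach the origin in four steps.

**Example 7.2.** Let $m\ge5$ and let $n$ be a large integer. Let $\ell$ be represented by the function equal to $1$ on $(1,n+\frac12)$, to $-1$ on $(n+\frac12,2n)$, and to zero elsewhere. Then $T(\{0\})\le2n$.

Take $p(t)=t(n-t)(t-2n)^2$. For $0\le s\le1$ we have $\tilde p(n+s)=-n^3(s-\frac12)+O(n^2)$. Hence

$$\ell(p)=\sum_{j<2n}|p(j)|+\frac{n^3}4+O(n^2).$$

The canonical control gives $\ell(p)\le\sum_{j\le e}|p(j)|$, so its last node is $e=2n+D$ with $D>0$. If $D\le n$, then $\sum_{j=2n}^{e}|p(j)|\le6n^2D^3$. In either case,

$$e-T(\{0\})\ge D\ge\big(n/24-O(1)\big)^{1/3}.$$

The first continuous problem can therefore miss the last node by an unbounded number of steps. This is why the constructions above solve a new problem after rounding.

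## 8. Conclusion

This paper has derived an exact time optimal synthesis function for the discrete chain of $m$ integrators with bounded input. It is a finite formula whose length depends only on $m$. Among formulas built from semialgebraic functions and roundings, $m-1$ roundings are necessary and sufficient. The function also stabilizes every constant set point globally, for every filter factor $n_0\ge1$.

The operation counts assume exact real arithmetic and count a real root of a polynomial as one operation. No expression in radicals is claimed. The recursion (13) is the more concrete construction, while the formula of Theorem 5.4 relies on quantifier elimination and large constants. The best growth of the total formula length with $m$, and the effects of finite precision and measurement noise, are not settled here.

## References

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

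Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 488–499.

Desoer, C. A., & Wing, J. (1961). The minimal time regulator problem for linear sampled-data systems: General theory. *Journal of the Franklin Institute*, 272(3), 208–228.

Gao, Z. (2004). On discrete time optimal control: A closed-form solution. *Proceedings of the American Control Conference*, 52–58.

Han, J. (2008). *Active disturbance rejection control technique*. National Defense Industry Press (in Chinese).

Han, J., & Yuan, L. (1999). The discrete form of tracking-differentiator. *Journal of Systems Science and Mathematical Sciences*, 19(3), 268–273 (in Chinese).

Infusino, M., Kuna, T., Lebowitz, J. L., & Speer, E. R. (2017). The truncated moment problem on $\mathbb N_0$. *Journal of Mathematical Analysis and Applications*, 452, 443–468. arXiv:1504.02989.

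Keerthi, S. S., & Gilbert, E. G. (1987). Computation of minimum-time feedback control laws for discrete-time systems with state-control constraints. *IEEE Transactions on Automatic Control*, 32(5), 432–435.

Korobov, V. I., & Sklyar, G. M. (1987). Time optimality and the power moment problem. *Matematicheskii Sbornik*, 134(176), 186–206.

Krein, M. G., & Nudelman, A. A. (1977). *The Markov moment problem and extremal problems*. American Mathematical Society.

Sun, B., & Sun, X. (2010). Optimal control synthesis function of discrete-time system. *Control and Decision*, 25(3) (in Chinese).

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

Xiao, Q. (2018). m-Order time optimal control synthesis function of discrete system and its application. arXiv:1806.03100.

Zanasi, R., & Morselli, R. (2003). Discrete minimum time tracking problem for a chain of three integrators with bounded input. *Automatica*, 39(9), 1643–1649.
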